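\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\xs}{\bm{x}^{\sharp}}

\begin{document}

\title{A Short Proof of the Coherence-Based Guarantee for Regularized $\ell_1$-Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bm{b}=A\x+\z$, where $A$ has unit columns and mutual coherence $\mu$, and $\|\z\|_2\le\epsilon$. Wang, Zhang, Wang and Wang (2018) proved that regularized $\ell_1$-norm minimization recovers every signal $\x$ robustly under the sharp condition
\[
\mu<\frac{1}{2k-1}.
\]
We give a short, self-contained proof of their theorem. One coordinatewise inequality is summed in two ways. The first sum, inserted in the optimality condition, bounds the prediction error and the $\ell_1$ error at once, and the second turns these two bounds into an $\ell_2$ bound. No sparse eigenvalue estimate, sorting of the error or tail inequality is needed. All four constants of the original theorem are recovered, and its $\ell_2$ bound is halved. The argument also covers block-sparse signals and, with corrected constants, a Dantzig Selector (DS) regularized model.
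\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ompressed} sensing seeks to reconstruct a nearly sparse signal $\x\in\mathbb{R}^n$ from measurements
\begin{equation}\label{obs}
\bm{b}=A\x+\z,
\end{equation}
where $A\in\mathbb{R}^{m\times n}$ may have far fewer rows than columns and $\z$ is noise. The constrained approach minimizes $\|\y\|_1$ subject to $\|\bm{b}-A\y\|_2\le\epsilon$ \cite{CRT}. The regularized approach, called the Lasso or basis pursuit denoising \cite{Tib,CDS}, fixes $\lambda>0$ and solves
\begin{equation}\label{lasso}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_1+\frac{1}{2\lambda}\|\bm{b}-A\y\|_2^2 .
\end{equation}
When the columns $\bm{a}_1,\dots,\bm{a}_n$ of $A$ have unit $\ell_2$-norm, easily checked guarantees for both approaches can be stated through the \emph{mutual coherence}
\[
\mu=\max_{i\ne j}|\langle\bm{a}_i,\bm{a}_j\rangle| .
\]

The constrained approach was understood first. Donoho and Elad \cite{DE} and Gribonval and Nielsen \cite{GN} showed that
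\begin{equation}\label{cond}
\mu<\frac{1}{2k-1}
\end{equation}
gives exact recovery of $k$-sparse signals without noise. Donoho, Elad and Temlyakov \cite{DET} allowed noise when $\mu<1/(4k-1)$. Cai, Wang and Xu \cite{CWX} did so under \eqref{cond} and showed that this condition is sharp. Studer and Baraniuk \cite{SB} worked out that argument for approximately sparse signals.

For \eqref{lasso}, Li and Chen \cite{LC} obtained error bounds when $\mu<1/(4k)$ and $\|A^T\z\|_\infty\le\lambda/2$. Wang, Zhang, Wang and Wang \cite[Theorem 1]{WZWW} then reached \eqref{cond} for arbitrary signals, $\ell_2$-bounded noise and every $\lambda>0$. Theirs is the simplest earlier proof of the full statement that we know. It rests on three lemmas and a quoted inequality for sorted tails. After bounding the prediction error, it estimates three pieces of the error vector in turn, substituting each estimate into the later ones.

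The contributions of this paper are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{WZWW} from one coordinatewise inequality and one completed square. The proof gives smaller constants and an additional $\ell_1$ bound.
\item We show that the same proof yields the block-sparse result \cite[Theorem 3]{WZWW}. It also yields a guarantee for the DS regularized model, where the constants stated in \cite[Theorem 2]{WZWW} need a correction.
\end{itemize}

The ingredients are known, and the simplification lies in how they are combined. For null vectors of $A$, the coordinatewise inequality \eqref{row} below is the classical argument for exact recovery; see \cite{GN,DE}. Juditsky and Nemirovski \cite{JN1,JN2} derive error bounds from inequalities of the type \eqref{head}, with the full $\ell_1$-norm on the right, and relate them to coherence. The quadratic inequality behind \eqref{ltwo} comes from the analysis of the constrained problem \cite{DET,CWX}. Using first-order optimality instead of comparing objective values is a standard device \cite{KLT}. Foucart, Tadmor and Zhong \cite[Lemma 3.1]{FTZ} combine it with a robust null space property to bound the residual of \eqref{lasso}. None of these results is assumed below.

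Section~\ref{sec:prelim} fixes notation and proves the only lemma. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:ext} the two extensions, and Section~\ref{sec:concl} some closing comments.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}

The columns of $A$ always have unit $\ell_2$-norm, $\lambda>0$, and $k$ is an integer with $1\le k\le n$. For $E\subset[n]=\{1,\dots,n\}$, the vector $\h_E$ agrees with $\h$ on $E$ and vanishes on $E^c=[n]\setminus E$. A best $k$-term approximation $\x_{[k]}$ keeps $k$ entries of $\x$ of largest magnitude. We write
\[
\sigma=\|\x-\x_{[k]}\|_1,\qquad
\kappa=\sqrt{k+k(k-1)\mu},\qquad
\theta=1-\frac{2k\mu}{1+\mu}.
\]
Condition \eqref{cond} says exactly that $\theta>0$.

\subsection{One key lemma}

\begin{lemma}\label{lem}
For every $\h\in\mathbb{R}^n$ and every $E\subset[n]$ with $|E|=k$,
\begin{align}
\|\h_E\|_1-\|\h_{E^c}\|_1&\le 2\kappa\|A\h\|_2-\theta\|\h\|_1,\label{head}\\
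\|\h\|_2&\le\|A\h\|_2+\sqrt{\mu}\,\|\h\|_1.\label{ltwo}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem}]
Choose $\bm{c}_j=\pm\bm{a}_j$ so that $A\h=\sum_j|h_j|\bm{c}_j$. Then $\langle\bm{c}_i,A\h\rangle\ge|h_i|-\mu\sum_{j\ne i}|h_j|$, that is,
\begin{equation}\label{row}
(1+\mu)|h_i|\le\langle\bm{c}_i,A\h\rangle+\mu\|\h\|_1,\qquad i\in[n].
\end{equation}
Sum \eqref{row} over $i\in E$. Expanding the square gives $\|\sum_{i\in E}\bm{c}_i\|_2^2\le\kappa^2$, so
\[
(1+\mu)\|\h_E\|_1\le\kappa\|A\h\|_2+k\mu\|\h\|_1 .
\]
Multiplying by $2/(1+\mu)\le2$ and subtracting $\|\h\|_1$ gives \eqref{head}. Now sum \eqref{row} over all $i$ with weights $|h_i|$. This gives $(1+\mu)\|\h\|_2^2\le\|A\h\|_2^2+\mu\|\h\|_1^2$, which implies \eqref{ltwo}.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We first state the estimates in the form in which the proof produces them.

\begin{theorem}\label{thm}
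Suppose that \eqref{obs} holds with $\|\z\|_2\le\epsilon$ and that $\mu<1/(2k-1)$. Let $M\ge\kappa\lambda+\epsilon/2$. Then every minimizer $\xs$ of \eqref{lasso} satisfies
\begin{align}
\|A(\xs-\x)\|_2&\le 2M+\frac{\lambda\sigma}{M},\label{pred}\\
\|\xs-\x\|_1&\le\frac{1}{\theta}\Big(\frac{M^2}{\lambda}+2\sigma\Big),\label{err1}\\
\|\xs-\x\|_2&\le 2M+\frac{\lambda\sigma}{M}
+\frac{\sqrt{\mu}}{\theta}\Big(\frac{M^2}{\lambda}+2\sigma\Big).\label{err2}
\end{align}
\end{theorem}

\begin{remark}
Under \eqref{cond} we have $\kappa^2\le3k/2$ and $\mu\le1/k$. So if $\epsilon\le\sqrt{k}\lambda$, we may take $M=2\sqrt{k}\lambda$ and obtain
\[
\|\xs-\x\|_2\le\Big(1+\frac1\theta\Big)\Big(\frac{2\sigma}{\sqrt{k}}+4\sqrt{k}\lambda\Big).
\]
Another choice of $M$ gives the theorem of Wang et al., with its original constants.
\end{remark}

\begin{corollary}[{\cite[Theorem 1]{WZWW}}]\label{cor}
Suppose that \eqref{obs} holds with $\|\z\|_2\le\epsilon$ and that $\mu<1/(2k-1)$. Put
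\[
\alpha_1=\frac{\sqrt{1+(k-1)\mu}}{1-(k-1)\mu},\qquad
\alpha_2=\frac{\sqrt{k}\mu}{1-(k-1)\mu},\qquad
M=\sqrt{k}\alpha_1\lambda+\epsilon,
\]
and let $\rho=\sqrt{k}\alpha_2$, $f=\rho^2+3\rho+3$ and $g=2\rho^2+4\rho+1$. Then every minimizer $\xs$ of \eqref{lasso} satisfies
\[
\|A(\xs-\x)\|_2\le C_1\sigma+C_2,\qquad
\|\xs-\x\|_2\le C_3\sigma+C_4,
\]
where
\[
C_1=\frac{2\lambda}{M},\quad C_2=2M,\quad
C_3=\frac{2\sqrt{k}\alpha_1f\lambda+2g\epsilon}{\sqrt{k}(1-\rho)M},\quad
C_4=\frac{\big(\sqrt{k}\alpha_1(5+2\rho)\lambda+g\epsilon\big)M}{\sqrt{k}(1-\rho)\lambda}.
\]
\end{corollary}

\begin{remark}
The numbers $f$ and $g$ are written $f_k(\alpha_2)$ and $g_k(\alpha_2)$ in \cite{WZWW}, where $k\ge2$ is assumed. Deducing the corollary takes only a comparison of constants, which in fact gives $\|\xs-\x\|_2\le\frac12(C_3\sigma+C_4)$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Let $\h=\xs-\x$ and $t=\|A\h\|_2$, and let $E$ index the $k$ entries kept in $\x_{[k]}$. The difference $|x_i|-|x_i+h_i|$ is at most $|h_i|$, and also at most $2|x_i|-|h_i|$. Use the first bound on $E$, the second on $E^c$, and then \eqref{head}:
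\begin{equation}\label{drop}
\|\x\|_1-\|\xs\|_1\le\|\h_E\|_1-\|\h_{E^c}\|_1+2\sigma
\le2\kappa t-\theta\|\h\|_1+2\sigma .
\end{equation}
By optimality, $\lambda^{-1}A^T(\bm{b}-A\xs)=\lambda^{-1}A^T(\z-A\h)$ is a subgradient of $\|\cdot\|_1$ at $\xs$. Hence
\begin{equation}\label{opt}
\lambda\big(\|\x\|_1-\|\xs\|_1\big)\ge\langle\z-A\h,-A\h\rangle\ge t^2-\epsilon t .
\end{equation}
Since $2\kappa\lambda+\epsilon\le2M$, combining \eqref{drop} with \eqref{opt} and completing the square gives
\begin{equation}\label{master}
(t-M)^2+\theta\lambda\|\h\|_1\le M^2+2\lambda\sigma .
\end{equation}
Both terms on the left are nonnegative, so each is at most the right-hand side. For the first term this gives \eqref{pred}, because $M^2+2\lambda\sigma\le(M+\lambda\sigma/M)^2$. For the second it gives \eqref{err1}. Then \eqref{ltwo} gives \eqref{err2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
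Since $\sqrt{k}\alpha_1\ge\kappa$, Theorem~\ref{thm} applies with the stated $M$. The right-hand side of \eqref{pred} is at most $C_1\sigma+C_2$, which proves the first estimate.

For the second, note that $0\le\rho<1$ and $\theta=(1-\rho)/(1+\rho)$. Substitute $\epsilon=M-\sqrt{k}\alpha_1\lambda$ in $C_3$ and $C_4$. As $f-g=(1-\rho)(2+\rho)$ and $5+2\rho-g=2(1-\rho)(2+\rho)$, we get the identity
\[
C_3\sigma+C_4=\alpha_1(2+\rho)\,(C_1\sigma+C_2)
+\frac{g}{\sqrt{k}(1-\rho)}\Big(\frac{M^2}{\lambda}+2\sigma\Big).
\]
The first coefficient, $\alpha_1(2+\rho)$, is at least $2$. The second is at least $2\sqrt{\mu}/\theta$, because $g\ge(1+\rho)^2\ge2\sqrt{\rho}\,(1+\rho)$ and $\rho\ge k\mu$. So $C_3\sigma+C_4$ is at least twice the right-hand side of \eqref{err2}.
\end{IEEEproof}

\section{Extensions}\label{sec:ext}

The proof of the main theorem is now complete. We next apply \eqref{row} to the two other models studied in \cite{WZWW}.

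\subsection{Robust recovery via the DS regularized model}

Consider the problem
\begin{equation}\label{ds}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_1+\frac{1}{2\lambda}\|A^T(\bm{b}-A\y)\|_\infty^2 .
\end{equation}

\begin{theorem}\label{thm:ds}
Suppose that \eqref{obs} holds with $\|A^T\z\|_\infty\le\epsilon$ and that $\mu<1/(2k-1)$. Let $M=2k\lambda+\epsilon$, let $\xs$ minimize \eqref{ds}, and put $\h=\xs-\x$. Then
\begin{gather*}
\|A^TA\h\|_\infty\le2M+\frac{2\lambda\sigma}{M},\qquad
\|\h\|_1\le\frac1\theta\Big(\frac{M^2}{2\lambda}+2\sigma\Big),\\
\|\h\|_2\le\frac{\sqrt{k}}{2}\|A^TA\h\|_\infty+\frac{\|\h\|_1}{\sqrt{k}} .
\end{gather*}
\end{theorem}

\begin{remark}
In \cite[Theorem 2]{WZWW} the bound $\|A^TA\h\|_\infty\le C_1\sigma+C_2$ is stated with the constants of Corollary~\ref{cor}. That bound fails, because the order $k\lambda$ is necessary. Let $A$ be block diagonal with blocks $I_k$ and $[\,I_q\ \ q^{-1/2}\bm{1}\,]$, where $q>(2k-1)^2$, so that $\mu=q^{-1/2}$ satisfies \eqref{cond}. Take $\epsilon=0$, and let $\x$ equal $k\lambda$ on the first $k$ coordinates and $0$ elsewhere. For any $\y$, with $r=\|A^TA(\x-\y)\|_\infty$, the objective in \eqref{ds} is at least
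\[
k(k\lambda-r)+\frac{r^2}{2\lambda}=\frac{k^2\lambda}{2}+\frac{(r-k\lambda)^2}{2\lambda}.
\]
The value $k^2\lambda/2$ is attained at $\y=\bm{0}$, so every minimizer has $r=k\lambda$. This exceeds $C_1\sigma+C_2=2\sqrt{k}\alpha_1\lambda$ when $k\ge5$ and $q$ is large.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ds}]
Put $t=\|A^TA\h\|_\infty$. By \eqref{row}, $(1+\mu)|h_i|\le t+\mu\|\h\|_1$ for all $i$. Summing over $E$ as before gives \eqref{drop} with $k$ in place of $\kappa$. Summing with weights $|h_i|$ and using $\mu\le1/k$ gives $\|\h\|_2^2\le t\|\h\|_1+\|\h\|_1^2/k$, which implies the third estimate. Comparing the objective at $\xs$ and at $\x$, and using the reverse triangle inequality, we get
\[
2\lambda\big(\|\x\|_1-\|\xs\|_1\big)
\ge\big(t-\|A^T\z\|_\infty\big)^2-\|A^T\z\|_\infty^2\ge t^2-2\epsilon t .
\]
Hence $(t-M)^2+2\theta\lambda\|\h\|_1\le M^2+4\lambda\sigma$. The first two estimates follow as they did from \eqref{master}.
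\end{IEEEproof}

\subsection{Block-sparse recovery}

Let $n=ld$ and $k\le l$. Split $\x$ into blocks $\x[1],\dots,\x[l]\in\mathbb{R}^d$ and $A$ into matching blocks $A[1],\dots,A[l]$. Write $\|\x\|_{2,1}=\sum_i\|\x[i]\|_2$, and let $\x_{\{k\}}$ keep $k$ blocks of largest $\ell_2$-norm. The group Lasso is
\begin{equation}\label{group}
\min_{\y\in\mathbb{R}^n}\ \|\y\|_{2,1}+\frac{1}{2\lambda}\|\bm{b}-A\y\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:block}
Suppose that \eqref{obs} holds with $\|\z\|_2\le\epsilon$ and that each $A[i]$ has orthonormal columns. Let $\mu$ now denote any number in $[0,1/(2k-1))$ that bounds the spectral norms of all $A[i]^TA[j]$ with $i\ne j$. Then the conclusions of Theorem~\ref{thm} and Corollary~\ref{cor} hold for every minimizer of \eqref{group}, with $\|\cdot\|_{2,1}$ in place of $\|\cdot\|_1$ and $\sigma=\|\x-\x_{\{k\}}\|_{2,1}$.
\end{theorem}

\begin{remark}
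Block coherence was introduced by Eldar, Kuppinger and B\"olcskei \cite{EKB}. Taking $\mu=d\mu_B$, with $\mu_B$ the block coherence as defined in \cite{WZWW}, gives \cite[Theorem 3]{WZWW}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:block}]
Write $\h[i]=\|\h[i]\|_2\,\bm{s}_i$ with $\|\bm{s}_i\|_2=1$, and put $\bm{c}_i=A[i]\bm{s}_i$. The $\bm{c}_i$ are unit vectors, $|\langle\bm{c}_i,\bm{c}_j\rangle|\le\mu$ for $i\ne j$, and $A\h=\sum_i\|\h[i]\|_2\,\bm{c}_i$. The proof of Lemma~\ref{lem} uses nothing else, so it holds with $\|\h[i]\|_2$ in place of $|h_i|$. The triangle inequality in \eqref{drop} holds block by block, and \eqref{opt} holds for any norm. The remaining steps are unchanged.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:concl}

The guarantee for \eqref{lasso} under $\mu<1/(2k-1)$ follows from the coordinatewise inequality \eqref{row} and the completed square \eqref{master}. Two choices make the proof short. The term $\theta\lambda\|\h\|_1$ is kept, so the inequality that bounds the prediction error also bounds the whole error in $\ell_1$. Coherence is then applied to the whole error, so no part of it has to be sorted or estimated separately in $\ell_2$.

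We have not tried to optimize the constants. It would be interesting to find their exact dependence on $\mu$ and $k$, and to see whether an equally short argument works under cumulative coherence.

\end{document}
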